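# Smooth Edge-Stationary Covariance Functions on Metric Graphs via the Hamburger Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite simple metric graph *carries* a stationary covariance function $C$ if some Gaussian process on it has covariance exactly $C$ along every edge and satisfies, at every vertex other than a leaf, the Kirchhoff conditions up to its full order of mean-square differentiability. We prove a dichotomy for $C(t)=\psi(\kappa^2t^2)$, with $\psi$ completely monotonic and vanishing at infinity. Either the graph carries every stationary covariance, as trees do, or it carries $C$ for some $\kappa$, and then for all large $\kappa$, precisely when the spectral measure of $C$ is not determined by its moments. The second alternative holds for all graphs without leaves, and for almost all edge lengths on any graph with a cycle. On these graphs every Matérn model, and some infinitely differentiable models, exist at short range, whilst the Gaussian and rational quadratic models exist at no range. On a fixed graph without leaves, the critical Matérn parameter $\kappa$ is of exact order $\nu$ as the smoothness $\nu$ grows. Finally, on networks with straight edges, every $C$ of the above form, whatever its range, is a uniform limit of carried covariances of any prescribed order of differentiability.

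## 1 Introduction

A covariance model on a road or river network should ideally be homogeneous and smooth. Homogeneity means that one familiar function, such as a Matérn covariance, describes the dependence everywhere. Smoothness means differentiability along the edges together with the Kirchhoff conditions, which take the place of differentiability at the junctions.

The two established approaches meet these demands only in part. The Whittle–Matérn fields of Bolin et al. (2024) solve a stochastic equation driven by the Kirchhoff Laplacian. They can be smooth, but even their variance changes over the network. The isotropic models of Anderes et al. (2020) and Bolin and Simas (2026) have constant variance, but are not differentiable. On trees, Alegría (2026) restores the whole Matérn family by changing the distance. On general graphs, Filosi et al. (2026) obtain differentiable models by composing completely monotonic functions with squared polyharmonic distances. Their processes are guaranteed to satisfy the Kirchhoff conditions only up to order one. Moreover, their covariance within an edge is in general not a function of the lag.

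Filosi et al. (2026, Section 4) also show that a non-trivial differentiable process cannot be isotropic for the shortest-path distance around a branching point. This obstruction concerns pairs of points on *different* edges. It leaves open whether a given Euclidean covariance can hold exactly along *every* edge, with the Kirchhoff conditions of *every* available order at the junctions.

In this paper we answer that question, up to the choice of scale, for the covariances
$$
C(t)=\psi(t^2),\qquad \psi\text{ completely monotonic},\quad \psi(+\infty)=0 .
$$
Some graphs, trees among them, carry all covariances. On every other graph the answer does not depend on the graph: some rescaling of $C$ is carried if and only if the spectral measure of $C$ is not determined by its moments. The frontier therefore lies inside the class of infinitely differentiable models. We also find the order of the critical range for the Matérn family on graphs without leaves. For every graph, we identify the uniform closure of the set of carried covariances.

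The construction follows the scheme of Anderes et al. (2020) and Filosi et al. (2026): the process is specified at the vertices and then filled in along the edges (see also Bolin et al., 2023). The first step is a positive definite completion problem, in the tradition of Dempster (1972) and Grone et al. (1984). Here it may be infinite-dimensional, and the main difficulty is to decorrelate *all* the derivatives at one end of an edge from all those at the other. The link between such germs and weighted approximation goes back to Levinson and McKean (1964). We prove a Markov–Bernstein inequality, with a constant independent of the degree, for every indeterminate scale mixture of Gaussian densities. For the weights $\exp(-|\omega|^\beta)$ with $\beta<1$, such an inequality is due to Nevai and Totik (1986). The converse direction rests on stationary geodesic nets in spheres.

Section 2 fixes the notation and recalls the facts needed from the moment problem. Section 3 states the classification and its two ingredients. Section 4 deals with the range, Section 5 gives examples and Section 6 concludes. The construction is in Appendix A, the polynomial inequality in Appendix B and the remaining proofs in Appendix C.

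## 2 Mathematical background

### 2.1 Metric graphs and Kirchhoff conditions

Throughout, $G=(V,E)$ is a finite, connected metric graph with at least one edge. It is *simple*, that is, it has no loops or multiple edges. An edge $e$ is identified with $[0,l_e]$. We write $l_{\min}$ for the smallest edge length, $\Delta$ for the largest degree and $E_v$ for the set of edges at $v$. A vertex is a *leaf* if it has degree one, and a *junction* otherwise.

Let $\partial_e^jY(v)$ denote the $j$-th mean-square derivative of a process $Y$ at $v$, in the direction leaving $v$ along $e$. Following Filosi et al. (2026), the *Kirchhoff condition of order $j$* at $v$ requires that, almost surely,
$$
\partial_e^jY(v)\ \text{ does not depend on } e\in E_v\quad (j\text{ even}),\qquad
\sum_{e\in E_v}\partial_e^jY(v)=0\quad (j\text{ odd}).
$$
The operator $f\mapsto-f''$, with the conditions of orders $0$ and $1$ at all vertices, has discrete spectrum $0=\lambda_0<\lambda_1\le\dots$ (Berkolaiko and Kuchment, 2013, Chapter 3).

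### 2.2 Stationary covariance functions

A *stationary covariance* is a function $C(t)=\int e^{i\omega t}\,\mathrm d\mu(\omega)$, where the *spectral measure* $\mu$ is finite, positive, symmetric and non-zero. Its *order*
$$
m:=\sup\Big\{j\in\mathbb N:\int\omega^{2j}\,\mathrm d\mu<\infty\Big\}\in\mathbb N\cup\{\infty\}
$$
is the number of mean-square derivatives of the associated process on $\mathbb R$. We let $\mathcal P$ be the space of complex polynomials of degree at most $m$, with the norm $\|\cdot\|$ of $L^2(\mu)$. For $m=\infty$ it contains all polynomials.

We call $C$ a *Schoenberg covariance* if $C(t)=\psi(t^2)$, where $\psi(s)=\int e^{-sr}\,\mathrm d\varpi(r)$ for a finite, non-zero, positive measure $\varpi$ on $(0,\infty)$. These are the continuous radial covariances that are valid in every Euclidean space and vanish at infinity (Schoenberg, 1938). The spectral density is
$$
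w(\omega)=W(\omega^2),\qquad W(u)=\int(4\pi r)^{-1/2}e^{-u/(4r)}\,\mathrm d\varpi(r).\tag{1}
$$
The function $W$ is positive, smooth, decreasing and log-convex on $(0,\infty)$.

### 2.3 The Hamburger moment problem

The measure $\mu$ is *determinate* if all its moments are finite and no other positive measure on $\mathbb R$ has the same moments. In particular, a spectral measure of finite order is not determinate. For $z\in\mathbb C$, set
$$
K(z):=\sup\{|f(z)|^2:\ f\in\mathcal P,\ \|f\|\le1\}.
$$
We use the following classical results (Akhiezer, 1965, Sections 2.3–2.4; Berg and Christensen, 1981; Koosis, 1988, Chapter V).

**Theorem 2.1 (M. Riesz).** *Let $\mu$ have finite moments of all orders.*

1. *If $\mu$ is determinate, then the polynomials are dense in $L^2((1+\omega^2)\,\mathrm d\mu)$.*
2. *If $\mu$ is not determinate, then for every $\varepsilon>0$ there is $c_\varepsilon$ with $K(z)\le c_\varepsilon e^{\varepsilon|z|}$ on $\mathbb C$, and*
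$$\int_{\mathbb R}\frac{\log K(x)}{1+x^2}\,\mathrm dx<\infty .$$

If $\mu$ has a density and finite order, then $K$ grows polynomially, so the conclusions of part 2 hold as well. A measure with an exponential moment is determinate. A density $w$ with $\int(1+\omega^2)^{-1}\log w\,\mathrm d\omega>-\infty$ is not, by Krein's criterion.

## 3 Edge-stationary processes

### 3.1 Definition and classification

**Definition 3.1.** Let $C$ be a stationary covariance of order $m$. The graph $G$ *carries* $C$ if there is a zero-mean Gaussian process $Y$ on $G$ such that:

- on each edge $e$, $\operatorname{Cov}(Y_e(s),Y_e(t))=C(s-t)$ for all $s,t\in[0,l_e]$;
- at each junction, $Y$ satisfies the Kirchhoff condition of every integer order $0\le j\le m$.

The graph is *universal* if it carries every stationary covariance.

Nothing is imposed at the leaves, where the condition of order one would force $C$ to be constant. Simplicity of $G$ matters here, since two parallel edges would force $C$ to take the same value at their lengths. Inserting vertices of degree two makes any graph simple, at the price of weakening the first requirement.

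The main result is the following.

**Theorem 3.1 (Classification).** *Let $C$ be a Schoenberg covariance with spectral measure $\mu$, and let $G$ be a graph that is not universal. The following are equivalent.*

1. *$G$ carries $C(\kappa\,\cdot)$ for some $\kappa>0$.*
2. *$G$ carries $C(\kappa\,\cdot)$ for all sufficiently large $\kappa$.*
3. *$\mu$ is not determinate.*

*Moreover, if 3 holds, there is $\tau=\tau(C,\Delta)$ such that every graph of largest degree at most $\Delta$ carries $C(\kappa\,\cdot)$ whenever $\kappa l_{\min}\ge\tau$. The process can then be chosen with a strictly positive definite covariance on $G\times G$.*

The next result shows that universality is exceptional in the presence of a cycle.

**Theorem 3.2 (Universal graphs).** *A graph is universal if and only if it carries $e^{-t^2}$. Every tree is universal. A graph is not universal if it has no leaves, or if it contains a cycle whose edge lengths are linearly independent over $\mathbb Q$.*

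A subdivision of a graph without leaves again has no leaves. On such a graph, therefore, no insertion of vertices can rescue a determinate Schoenberg covariance.

### 3.2 Decorrelation of the derivatives

Let $X$ be a stationary process on $\mathbb R$ with covariance $C$. The correlation between any linear combination of the $X^{(j)}(0)$ and any linear combination of the $X^{(j)}(l)$ is at most
$$
\alpha(l):=\sup\Big\{\Big|\int e^{i\omega l}f(\omega)g(\omega)\,\mathrm d\mu(\omega)\Big|:\ f,g\in\mathcal P,\ \|f\|,\|g\|\le1\Big\}.\tag{2}
$$
Replacing $C$ by $C(\kappa\,\cdot)$ replaces $\alpha(l)$ by $\alpha(\kappa l)$.

**Proposition 3.1.** *Let $C$ be any stationary covariance. If $\alpha(l_e)<1/\Delta$ for every edge $e$, then $G$ carries $C$.*

The process is built in three steps.

> **Edge-stationary construction on $G$**
>
> - At each vertex, give all edges the same even derivatives. Correlate the odd derivatives like the vertices of a regular simplex, so that they sum to zero.
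> - Couple neighbouring vertices so that the derivatives at the two ends of each edge have the law prescribed by $C$.
> - Fill in the edges independently, conditionally on their two ends.

When $m=\infty$, the decay of each derivative of $C$ does not make $\alpha$ small. Indeed, $\alpha\equiv1$ for $C(t)=e^{-t^2}$, because the polynomials are then dense in $L^2(\mu)$. Within the Schoenberg class, determinacy is the only obstacle.

**Theorem 3.3.** *Let $C$ be a Schoenberg covariance whose spectral measure is not determinate. Then there is $A<\infty$ such that*
$$
\|f'\|\le A\|f\|\qquad\text{for all } f\in\mathcal P,\tag{3}
$$
*and $\alpha(l)\to0$ as $l\to\infty$.*

No regularity is assumed of the mixing measure $\varpi$, and Krein's condition is not assumed either.

### 3.3 Spectral representation by geodesic nets

**Definition 3.2.** A number $\omega>0$ is a *net frequency* of $G$ if there is a continuous map $\gamma$ from $G$ to the unit sphere of some Euclidean space with the following two properties. It runs along a great circle at speed $\omega$ on each edge, and $\sum_{e\in E_v}\partial_e\gamma(v)=0$ at each junction $v$.

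Such a map need not be injective. It is a stationary geodesic net with free ends (see Allard and Almgren, 1976). The relation between these maps and Laplace eigenfunctions is the one-dimensional analogue of a theorem of Takahashi (1966).

**Theorem 3.4.** *Let $C$ be any stationary covariance. If every positive point of the support of $\mu$ is a net frequency of $G$, then $G$ carries $C$. If $\mu$ is determinate, the converse holds.*

Thus a determinate model has to fit the network at each frequency separately.

## 4 Range and smoothness

The restriction to large $\kappa$ in Theorem 3.1 cannot be removed.

**Proposition 4.1.** *Let $G$ have no leaves, and let $C$ be a non-constant stationary covariance of order $m\ge1$. Then $G$ does not carry $C(\kappa\,\cdot)$ for any sufficiently small $\kappa>0$.*

For the Matérn family both sides can be quantified. Let $M_{\nu,\kappa}$ be the correlation function with spectral density proportional to $(\kappa^2+\omega^2)^{-\nu-1/2}$. It is a Schoenberg covariance of order $\lceil\nu\rceil-1$.

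**Theorem 4.1 (Matérn models).**

1. *Let $\nu>0$. Every graph $G$ carries $M_{\nu,\kappa}$ provided that*
$$\kappa\,l_{\min}>(2\nu+1)\log3+2\log\Delta .$$
*The process can be chosen so that the vectors of values and derivatives at the vertices form a Gaussian Markov random field on $(V,E)$, and the edges are conditionally independent given these vectors.*
2. *There is an absolute constant $c>0$ such that, if $\nu>4$ and a graph without leaves carries $M_{\nu,\kappa}$, then $\kappa\ge c\,\nu\sqrt{\lambda_1}$.*

On a fixed graph without leaves, both bounds are linear in $\nu$. The supremum of the attainable practical ranges $\sqrt{8\nu}/\kappa$ is therefore of exact order $\nu^{-1/2}$ as $\nu\to\infty$.

These obstructions concern exact equality with $C$. If an arbitrarily small uniform error is allowed, the Kirchhoff conditions of positive order impose no restriction.

**Theorem 4.2 (Approximation at every range).** *Let $C$ be any stationary covariance, and fix $m\in\mathbb N\cup\{\infty\}$, not necessarily the order of $C$. The following are equivalent.*

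1. *$C$ is a uniform limit on $\mathbb R$ of stationary covariances of order $m$ carried by $G$.*
2. *There is a positive semidefinite matrix $(\Gamma_{uv})_{u,v\in V}$ with $\Gamma_{vv}=C(0)$ for all $v$, and $\Gamma_{uv}=C(l_e)$ for every edge $e=(u,v)$.*

*If $C$ is a Schoenberg covariance, the approximants can be taken to be Schoenberg covariances.*

**Corollary 4.1.** *Every Schoenberg covariance satisfies the conditions of Theorem 4.2 if and only if there are points $(p_v)_{v\in V}$ in some Euclidean space with $|p_u-p_v|=l_e$ for every edge $e=(u,v)$. In particular, this holds for every linear network with straight edges.*

The approximants contain a high-frequency component of small variance, in the spirit of the corrugations of Nash (1954). Their derivatives need not approximate those of $C$.

## 5 Examples

**Example 5.1 (Standard models).** On a graph that is not universal, Theorem 3.1 and the criteria of Subsection 2.3 give the following table.

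| Model | Order | Carried after rescaling by $\kappa$ |
|---|---|---|
| Matérn, $\nu>0$ | $\lceil\nu\rceil-1$ | for all large $\kappa$ |
| Spectral density $\exp(-\lvert\omega\rvert^\beta)$, $0<\beta<1$ | $\infty$ | for all large $\kappa$ |
| Spectral density $\exp(-\lvert\omega\rvert^\beta)$, $1\le\beta\le2$ | $\infty$ | for no $\kappa$ |
| Rational quadratic $(1+t^2)^{-\beta}$, $\beta>0$ | $\infty$ | for no $\kappa$ |
| Gaussian $e^{-t^2}$ | $\infty$ | for no $\kappa$ |

**Example 5.2 (Star).** Take $M_{3/2,\kappa}(t)=(1+\kappa|t|)e^{-\kappa|t|}$ on a star with $N\ge2$ edges and centre $v$. Let $Y(v)$ be standard normal. Independently, let the slopes $\partial_eY(v)$ be Gaussian with variance $\kappa^2$ and pairwise correlation $-1/(N-1)$, so that they sum to zero. Given these variables, continue the process independently on the edges. The conditional mean at distance $t$ along $e$ is $e^{-\kappa t}\{(1+\kappa t)Y(v)+t\,\partial_eY(v)\}$. Points on different edges, at distances $s$ and $t$ from $v$, therefore have covariance
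$$
e^{-\kappa(s+t)}\Big(1+\kappa(s+t)+\frac{N-2}{N-1}\,\kappa^2st\Big).
$$
This model is valid for every $\kappa$. The last term is its whole departure from shortest-path isotropy.

**Example 5.3 (Triangle).** Let $G$ be a cycle of three edges of length $l$, take $M_{3/2,\kappa}$, and put $x=\kappa l$. The covariance of the three pairs $(Y(v),Y'(v)/\kappa)$ is completely prescribed. By the filling-in step, $G$ carries the model exactly when this matrix is positive semidefinite. It is block circulant, with Fourier blocks
$$
\begin{pmatrix}1+2(1+x)e^{-x}\cos\theta&-2ixe^{-x}\sin\theta\\ 2ixe^{-x}\sin\theta&1+2(1-x)e^{-x}\cos\theta\end{pmatrix},\qquad\theta\in\{0,\pm2\pi/3\}.
$$
The diagonal entries are positive, and at $\theta=\pm2\pi/3$ the determinant is $e^{-2x}\{(e^x-1)^2-4x^2\}$. Hence the model is carried if and only if $e^{x}\ge1+2x$, that is, $\kappa l\ge1.256\ldots$

**Example 5.4 (Grid).** Take a finite rectangular grid in the plane, with every line prolonged to a leaf at both ends, so that all junctions have degree four. For any stationary Gaussian process $X$, the process $Y(x_1,x_2)=X(x_1+x_2)$ satisfies Definition 3.1. Some graphs with cycles are therefore universal, and the condition on the lengths in Theorem 3.2 cannot be dropped.

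## 6 Discussion and conclusions

We have determined which Schoenberg covariances can be placed exactly, at some scale, on all edges of a network under the full set of Kirchhoff conditions. Trees accept all of them. A graph without leaves, or a generic graph with a cycle, accepts precisely those whose spectral measure is not determinate. In particular, every graph supports infinitely differentiable processes that are stationary along the edges, have a strictly positive definite covariance, and satisfy the Kirchhoff conditions of all orders at the junctions.

The results have three limitations. The processes are not in general isotropic across junctions. On graphs without leaves, exact differentiable models have a bounded range, and we have not found the critical range for a general graph. Finally, universal graphs with cycles are characterised through their net frequencies, and we do not have a combinatorial description of them.

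## Appendix A. Explicit construction of $Y$

Composing a map from $G$ into a real Hilbert space with an isonormal process turns inner products into covariances, and norm derivatives into mean-square derivatives. It therefore suffices to construct Hilbert-valued maps.

### A.1 Preliminary material

Let $\mathcal X$ be the real Hilbert space of those $f\in L^2(\mu)$ with $f(-\omega)=\overline{f(\omega)}$. The curve $X(t)=e^{i\omega t}$ in $\mathcal X$ satisfies $\langle X(s),X(t)\rangle=C(s-t)$ and $X^{(j)}(0)=(i\omega)^j$ for $j\le m$.

Let $\mathcal J_+$ and $\mathcal J_-$ be the closed real spans of these derivatives for even and odd $j$, respectively. They are orthogonal because $\mu$ is symmetric. Put $\mathcal J=\mathcal J_+\oplus\mathcal J_-$.

The isometry $\Theta_lf(\omega)=e^{i\omega l}f(-\omega)$ of $\mathcal X$ maps $X(t)$ to $X(l-t)$. Define a self-adjoint contraction $B_l$ on $\mathcal J$ by
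$$
\langle B_lf,g\rangle=\langle\Theta_lf,g\rangle=\int e^{i\omega l}\,\overline{fg}\,\mathrm d\mu.\tag{4}
$$
By (2), $\|B_l\|\le\alpha(l)$.

For $v\in V$, let $r_v=\max(\deg v-1,1)$ and choose unit vectors $a_{v,e}\in\mathbb R^{r_v}$, $e\in E_v$. At a junction we take the vertices of a regular simplex, so that $\sum_ea_{v,e}=0$. Set
$$
\mathcal H_v=\mathcal J_+\oplus(\mathcal J_-\otimes\mathbb R^{r_v}),\qquad\mathcal H=\bigoplus_{v\in V}\mathcal H_v .
$$
Define isometries $I_{v,e}:\mathcal J\to\mathcal H_v\subset\mathcal H$ by $I_{v,e}(f_++f_-)=f_++f_-\otimes a_{v,e}$. At a junction, these maps agree on $\mathcal J_+$ and sum to zero on $\mathcal J_-$.

A bounded positive semidefinite operator $S$ on $\mathcal H$ is *admissible* if its diagonal blocks are identities and
$$
I_{u,e}^*\,S\,I_{v,e}=B_{l_e}\qquad\text{for every edge } e=(u,v).
$$

### A.2 Filling in the edges

**Lemma A.1.** *If an admissible operator exists, then $G$ carries $C$.*

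*Proof.* The maps $U_{v,e}=S^{1/2}I_{v,e}$ are isometries. Let $e=(u,v)$, with $u$ at coordinate $0$. For $f,g\in\mathcal J$,
$$
\|U_{u,e}f+U_{v,e}g\|^2=\|f\|^2+\|g\|^2+2\langle f,B_{l_e}g\rangle=\|f+\Theta_{l_e}g\|^2 .
$$
Hence $f+\Theta_{l_e}g\mapsto U_{u,e}f+U_{v,e}g$ defines an isometry from $\mathcal M_e:=\overline{\mathcal J+\Theta_{l_e}\mathcal J}$ into $\mathcal H$. Extend it to an isometry
$$
T_e:\mathcal X\to\mathcal H\oplus\bigoplus_{e'\in E}\mathcal M_{e'}^\perp
$$
by sending $\mathcal M_e^\perp$ identically to the summand indexed by $e$.

Put $Y_e(t)=T_eX(t)$. This has covariance $C$ along $e$. Its $j$-th exiting derivative at $u$ is $U_{u,e}(i\omega)^j$. Since $Y_e(l_e-t)=T_e\Theta_{l_e}X(t)$, the one at $v$ is $U_{v,e}(i\omega)^j$. The Kirchhoff conditions now follow from the properties of the maps $I_{v,e}$. The condition of order zero shows that the $Y_e$ define a single map on $G$. ∎

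### A.3 Coupling the vertices

**Lemma A.2.** *Let $S_0\succeq\eta I$, with $\eta>0$, be a bounded operator on $\mathcal H$ with identity diagonal blocks. Suppose that $D_e:=B_{l_e}-I_{u,e}^*S_0I_{v,e}$ satisfies $\|D_e\|<\eta/\Delta$ for every edge $e=(u,v)$. Then an invertible admissible operator exists.*

*Proof.* Set
$$
S=S_0+\sum_{e=(u,v)}\big(I_{u,e}D_eI_{v,e}^*+I_{v,e}D_e^*I_{u,e}^*\big).
$$
As $G$ is simple, the diagonal blocks are unchanged, and the block $(u,v)$ is modified by the edge $(u,v)$ alone. So $S$ satisfies the linear constraints. At $h=(h_v)$, the quadratic form of $S-S_0$ is bounded in absolute value by
$$
\max_e\|D_e\|\sum_{(u,v)\in E}2\|h_u\|\|h_v\|\le\Delta\max_e\|D_e\|\,\|h\|^2 .
$$
Hence $S$ is bounded below by a positive multiple of the identity. ∎

## Appendix B. Technical results

**Lemma B.1.** *Let $Q(x)=q(x^2)$, where $q$ is continuous, concave and non-decreasing on $[0,\infty)$ with $q(0)=0$. Suppose that $J:=\int_0^\infty Q(x)x^{-2}\,\mathrm dx<\infty$. Then every polynomial $f$ satisfies*
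$$
\int|f'|^2e^{-Q}\,\mathrm dx\le e^{3J}\int|f|^2e^{-Q}\,\mathrm dx .
$$

*Proof.* For $x>0$, monotonicity gives $Q(x)/x\le\int_x^\infty Q(u)u^{-2}\,\mathrm du\le J$. Concavity gives $Q'(x)=2xq'(x^2)\le2Q(x)/x$ almost everywhere. Thus $Q$ is $2J$-Lipschitz.

By concavity and subadditivity of $q$,
$$
\tfrac12\{Q(x+u)+Q(x-u)\}\le q(x^2+u^2)\le Q(x)+Q(u).
$$
For $0<|y|\le1$, the Poisson kernel $P_y(u)=|y|/\{\pi(y^2+u^2)\}$ is an even probability density bounded by $1/(\pi u^2)$. Integrating the last display against it gives $P_y*Q\le Q+J$.

For a non-zero polynomial, $\log|f(x+iy)|\le(P_y*\log|f|)(x)$, as one checks on each linear factor. By Jensen's inequality,
$$
|f(x+iy)|^2e^{-Q(x)}\le e^J\exp\big\{P_y*(\log|f|^2-Q)(x)\big\}\le e^J\,P_y*(|f|^2e^{-Q})(x).
$$
Integrate in $x$, and use the Lipschitz bound for real translations. We obtain
$$
\int|f(x+z)|^2e^{-Q(x)}\,\mathrm dx\le e^{3J}\int|f|^2e^{-Q}\,\mathrm dx,\qquad z\in\mathbb C,\ |z|\le1 .
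$$
Cauchy's formula gives $|f'(x)|^2\le\frac1{2\pi}\int_0^{2\pi}|f(x+e^{i\theta})|^2\,\mathrm d\theta$, and the claim follows. ∎

The density $w$ itself need not fit Lemma B.1. The next lemma enlarges its tails at a bounded cost on polynomials.

**Lemma B.2.** *Let $\mu$ have density (1) and infinite order, and suppose that it is not determinate. Then there are a function $Q$ as in Lemma B.1 and a constant $c$ such that*
$$
w(x)\le c\,e^{-Q(x)}\quad(|x|\ge1),\qquad\int|f|^2e^{-Q}\,\mathrm dx\le c\,\|f\|^2\quad(f\in\mathcal P).
$$

*Proof.* Normalise $\mu$ to be a probability measure. Then $K\ge1$, and $K$ is even on $\mathbb R$.

Let $0<x\le y$ and $\lambda=x/y$. Since $w$ decreases with $|\omega|$,
$$
\|f(\lambda\,\cdot)\|^2=\lambda^{-1}\int|f(u)|^2w(u/\lambda)\,\mathrm du\le\lambda^{-1}\|f\|^2 .
$$
Evaluating $f(\lambda\,\cdot)$ at $y$ gives $xK(x)\le yK(y)$. Hence $h(x):=\log\{(1+x^2)K(x)\}$ is non-negative and non-decreasing on $[1,\infty)$. By Theorem 2.1,
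$$
\sum_{j\ge0}2^{-j}h(2^{j+1})\le4\int_2^\infty h(x)x^{-2}\,\mathrm dx<\infty .
$$
Define
$$
R(x)=\sum_{j\ge0}h(2^{j+1})\min(4^{-j}x^2,1).
$$
This is a continuous, concave, non-decreasing function of $x^2$ that vanishes at $0$. Moreover,
$$
\int_0^\infty R(x)x^{-2}\,\mathrm dx=2\sum_{j\ge0}2^{-j}h(2^{j+1})<\infty .
$$
For $2^j\le|x|\le2^{j+1}$ we have $R(x)\ge h(2^{j+1})\ge h(x)$. So $Ke^{-R}\le(1+x^2)^{-1}$ for $|x|\ge1$. As $K$ is locally bounded, $Ke^{-R}$ is integrable, and
$$
\int|f|^2e^{-R}\,\mathrm dx\le\|f\|^2\int Ke^{-R}\,\mathrm dx.\tag{5}
$$

Next, put $Q_0(x)=\log\{W(1)/W(1+x^2)\}$. Since $W$ is decreasing and log-convex, this too is a concave, non-decreasing function of $x^2$ that vanishes at $0$. Monotonicity of $W$ gives $e^{-Q_0}\le w/W(1)$. Log-convexity gives $W(1+x^2)/W(x^2)\ge W(2)/W(1)$ for $|x|\ge1$, so $w\le c\,e^{-Q_0}$ there.

Take $Q=\min(Q_0,R)$. It is concave in $x^2$ and bounded by $R$, so it satisfies the hypotheses of Lemma B.1. Both claims follow from (5) and $e^{-Q_0}\le e^{-Q}\le e^{-Q_0}+e^{-R}$. ∎

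## Appendix C. Proofs of the main results

### C.1 Proofs for Section 3

*Proof of Proposition 3.1.* Apply Lemma A.2 with $S_0=I$ and $\eta=1$, and then Lemma A.1. ∎

*Proof of Theorem 3.3.* If $m<\infty$, then $\mathcal P$ has finite dimension. In this case (3) is immediate, and $\alpha(l)\to0$ by the Riemann–Lebesgue lemma.

Let $m=\infty$. Lemmas B.1 and B.2 give $\int_{|x|\ge1}|f'|^2w\le c^2e^{3J}\|f\|^2$. On $[-1,1]$, Cauchy's estimate gives $|f'|^2\le\|f\|^2\sup_{|z|\le2}K(z)$. This proves (3).

Now let $\|f\|,\|g\|\le1$ and $F=fg$. Then $\int|F'|w\le2A$, and $|F|\le K_1:=\sup_{[-1,1]}K$ on $[-1,1]$. For $0<\delta<1$, put $w_\delta=\min(w,w(\delta))$. First,
$$
\int|F|\,(w-w_\delta)\le K_1\,\mu([-\delta,\delta]).
$$
The function $w_\delta$ is locally Lipschitz and monotone on each half-line. Having all moments, it decays faster than any power. Integration by parts on each half-line gives
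$$
\int|F|\,|w_\delta'|\le2|F(0)|\,w(\delta)+\int|F'|\,w_\delta\le2K_1w(\delta)+2A .
$$
A further integration by parts gives
$$
\Big|\int e^{i\omega l}Fw_\delta\Big|\le\frac1l\int|(Fw_\delta)'|\le\frac{4A+2K_1w(\delta)}{l}.
$$
These bounds do not depend on $f$ and $g$. Hence $\limsup_{l\to\infty}\alpha(l)\le K_1\mu([-\delta,\delta])$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 3.4.* **Sufficiency.** A net of frequency $\omega$ is determined by the $N=|V|+2|E|$ unit vectors $\gamma(v)$ and $\omega^{-1}\partial_e\gamma(v)$, which we may take in $\mathbb R^N$. The pairs formed by a frequency and such data make up a closed subset of $(0,\infty)\times(\mathbb S^{N-1})^N$. Taking the lexicographic minimum of each non-empty compact fibre gives a Borel choice $\omega\mapsto\gamma_\omega$. Put $\gamma_{-\omega}=\gamma_\omega$, and let $\gamma_0$ be a constant unit vector.

Define $Y(x)=(\omega\mapsto\gamma_\omega(x))\in L^2(\mu;\mathbb R^N)$. On an edge, $\langle\gamma_\omega(s),\gamma_\omega(t)\rangle=\cos\omega(s-t)$, so $Y$ has covariance $C$ there. Since $|\gamma_\omega^{(j)}|=|\omega|^j$, dominated convergence allows us to differentiate $Y$ frequency by frequency up to order $m$. Each $\gamma_\omega$ satisfies the Kirchhoff conditions of all orders at the junctions, because $\gamma_\omega''=-\omega^2\gamma_\omega$. So $Y$ satisfies them up to order $m$.

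**Necessity.** Let $\mu$ be determinate, let $Y$ be as in Definition 3.1, and let $\omega_0>0$ lie in the support of $\mu$. Let $\chi_n$ be the indicator of $\{\omega:\,||\omega|-\omega_0|<1/n\}$, normalised in $L^2(\mu)$. By Theorem 2.1 there are polynomials $q_n$ with
$$
\int|q_n-\chi_n|^2(1+\omega^2)\,\mathrm d\mu\to0.\tag{6}
$$
Taking real and even parts, we may assume that $q_n$ is real and even.

Define $Y_n=q_n(-i\,\mathrm d/\mathrm dt)Y$ on each edge. This is a real linear combination of even derivatives of $Y$. It is therefore a well-defined process on $G$ that satisfies the Kirchhoff conditions of orders $0$ and $1$ at the junctions. Along each edge it has covariance $C_n(t)=\int e^{i\omega t}q_n^2\,\mathrm d\mu$. By (6), $C_n$ and its first two derivatives converge pointwise to $\cos\omega_0t$ and its first two derivatives.

The covariance matrices of the finite family $\{Y_n(v),\partial_eY_n(v)\}$ are bounded. Along a subsequence they converge to the Gram matrix of some Euclidean vectors $y_v,y_{v,e}$. At each junction, $\sum_ey_{v,e}=0$.

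For $e=(u,v)$, the vectors $y_u,y_{u,e},y_v,y_{v,e}$ have the same Gram matrix as the endpoint values and exiting derivatives of $t\mapsto(\cos\omega_0t,\sin\omega_0t)$ on $[0,l_e]$. They therefore satisfy the same linear relations. Hence
$$
\gamma_e(t)=y_u\cos\omega_0t+\omega_0^{-1}y_{u,e}\sin\omega_0t
$$
is a great-circle arc that ends at $y_v$, with exiting derivative $y_{v,e}$ there. These arcs form a net of frequency $\omega_0$. ∎

*Proof of Theorem 3.2.* The spectral measure of $e^{-t^2}$ is determinate and has full support. By Theorem 3.4, $G$ carries it if and only if every $\omega>0$ is a net frequency, and in that case $G$ is universal.

On a tree, we build a net of any frequency in $\mathbb S^2$ by moving outwards from a root. On reaching a junction $v$, we choose the remaining directions so that all $\deg v$ exiting directions are equally spaced in the tangent plane. They then sum to zero.

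If $G$ has no leaves, every non-zero coordinate of a net of frequency $\omega$ is a Kirchhoff eigenfunction with eigenvalue $\omega^2$. There are therefore only countably many net frequencies.

Finally, let $e_1,\dots,e_k$ form a cycle with rationally independent lengths. By Kronecker's theorem there is $\omega>0$ such that, modulo $2\pi$, the number $\omega l_{e_1}$ is at distance less than $\pi/k$ from $\pi$, and every other $\omega l_{e_i}$ is at distance less than $\pi/k$ from $0$. In a net of frequency $\omega$, the spherical distance between the ends of $e_1$ would exceed $\pi-\pi/k$. The other edges would join the same two points by steps of total spherical distance less than $(k-1)\pi/k$. This contradicts the triangle inequality. ∎

*Proof of Theorem 3.1.* Clearly 2 implies 1. Suppose that 1 holds and that $\mu$ is determinate. The spectral measure of $C(\kappa\,\cdot)$ is then determinate, and by (1) it has full support. Theorem 3.4 shows that every $\omega>0$ is a net frequency, and hence that $G$ is universal. This contradiction proves that 1 implies 3.

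Assume 3. By Theorem 3.3, there is $\tau$ with $\alpha(l)<1/\Delta$ for all $l\ge\tau$. Proposition 3.1 applies to $C(\kappa\,\cdot)$ whenever $\kappa l_{\min}\ge\tau$. This gives 2 and the uniform statement.

It remains to prove strict positive definiteness. We use the notation of Appendix A for $C(\kappa\,\cdot)$. Suppose that $\sum_ic_iY(x_i)=0$ for finitely many distinct points $x_i$. Fix an edge $e$, and let $p(\omega)=\sum c_ie^{i\omega t_i}$, where the sum runs over the points interior to $e$, with coordinates $t_i\in(0,l_e)$.

Projecting on the summand $\mathcal M_e^\perp$ shows that $p\in\mathcal M_e$. Since $\|B_{l_e}\|<1$, the sum $\mathcal J+\Theta_{l_e}\mathcal J$ is closed. By the growth bound on $K$, the elements of $\mathcal J$ are entire functions of exponential type zero. As $\mu$ has a positive density, it follows that $p=f+e^{i\omega l_e}g$ on $\mathbb C$, with $f$ and $g$ of type zero.

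This identity shows that $f$ decays exponentially along the positive imaginary axis. A function of type zero with this property vanishes, by the Phragmén–Lindelöf principle. Then $g=e^{-i\omega l_e}p$ decays exponentially along the negative imaginary axis, so $g=0$ as well. Hence $p=0$, and all coefficients at interior points vanish. The values at the vertices are linearly independent because $S$ is invertible, so the remaining coefficients vanish too. ∎

### C.2 Proofs for Section 4

*Proof of Proposition 4.1.* Suppose that $G$ carries $C(\kappa\,\cdot)$ along a sequence $\kappa\to0$. Fix $v_0\in V$ and put $y_v=\kappa^{-1}\{Y(v)-Y(v_0)\}$. These variables are bounded in mean square. For $e=(u,v)$, differentiability gives, in mean square,
$$
\kappa^{-1}\partial_eY(u)=\frac{y_v-y_u}{l_e}+o(1),\qquad\|y_v-y_u\|^2\to-C''(0)\,l_e^2 .
$$
The Kirchhoff condition of order one holds at every vertex. Therefore
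$$
0=\sum_{u\in V}\sum_{e\in E_u}\langle y_u,\kappa^{-1}\partial_eY(u)\rangle=-\sum_{e=(u,v)}\frac{\|y_v-y_u\|^2}{l_e}+o(1)\longrightarrow C''(0)\sum_el_e .
$$
The limit is negative because $C$ is not constant, which is a contradiction. ∎

*Proof of Theorem 4.1.* **Part 1.** Take $\kappa=1$ and $a=\nu+\frac12$. For $f,g\in\mathcal P$, the functions $F_1=f/(1-i\omega)^a$ and $F_2=g/(1-i\omega)^a$ belong to the Hardy space $H^2$ of the upper half-plane, since $a-m>\frac12$. In the strip $0\le\operatorname{Im}\omega\le\frac12$,
$$
\frac{e^{i\omega l}fg}{(1+\omega^2)^a}=e^{i\omega l}F_1F_2\,\frac{(1-i\omega)^a}{(1+i\omega)^a}
$$
is holomorphic and tends to zero at infinity. We move the line of integration in (2) to $\operatorname{Im}\omega=\frac12$. There the last factor has modulus at most $3^a$, and the $L^2$ norms of $F_1$ and $F_2$ are at most their norms on $\mathbb R$. Hence $\alpha(l)\le3^ae^{-l/2}$.

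After rescaling, the hypothesis gives $\alpha(l_e)<1/\Delta$ for all edges. By Lemma A.2, an invertible admissible operator exists.

Since $m<\infty$, the admissible operators form a compact set of matrices. Following Dempster (1972), we take the one of largest determinant, $S$. Its blocks at distinct non-adjacent vertices are unconstrained. Differentiating $\log\det S$ in those directions shows that the corresponding blocks of $S^{-1}$ vanish.

In Lemma A.1, $S$ is the covariance matrix of the vertex data, written in orthonormal bases of the spaces $\mathcal H_v$. These data are thus Markov on $(V,E)$. The edges are conditionally independent given them, because the summands $\mathcal M_e^\perp$ are mutually orthogonal.

**Part 2.** Let $g$ be a real even polynomial with $g(0)=0$ and degree at most $m-1$. Put $U=g(-i\kappa^{-1}\,\mathrm d/\mathrm dt)Y$. The even Kirchhoff conditions make $U$ continuous on $G$. The odd ones give $\int_GU=0$, because
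$$
\int_GY^{(2j)}=-\sum_{v\in V}\sum_{e\in E_v}\partial_e^{2j-1}Y(v)=0,\qquad2\le2j\le m .
$$
Apply the Poincaré inequality $\lambda_1\int_Gu^2\le\int_G(u')^2$ to each coordinate of $U$ in an orthonormal basis, and sum. Stationarity along the edges yields
$$
\lambda_1\int g(\omega/\kappa)^2\,\mathrm d\mu\le\int\omega^2g(\omega/\kappa)^2\,\mathrm d\mu.\tag{7}
$$

Let $k=\lfloor m/4\rfloor\ge1$, so that $0<\nu-4k\le4$. Choose $g(u)=\{\operatorname{Im}(1+iu)^k\}^4/u^2$. This is an even polynomial of degree at most $4k-2$ that vanishes at $0$. With $\omega=\kappa\tan\theta$, the measure $g(\omega/\kappa)^2\,\mathrm d\mu$ is proportional to
$$
\frac{\sin^8k\theta}{\sin^4\theta}\cos^\beta\theta\,\mathrm d\theta,\qquad|\theta|<\frac\pi2,\qquad\beta=2(\nu-4k)+3\in(3,11].
$$
The integral of $\tan^2\theta$ against this measure is at most $\int_{-\pi/2}^{\pi/2}\sin^2k\theta/\sin^2\theta\,\mathrm d\theta=\pi k$.

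On $[\pi/(6k),\pi/(3k)]$ we have $\sin k\theta\ge\frac12$, $\cos\theta\ge\frac12$ and $\sin\theta\le\pi/(3k)$. The total mass is therefore at least $c_1k^3$, for an absolute constant $c_1>0$. Now (7) gives $\lambda_1\le\pi\kappa^2/(c_1k^2)$. Since $k\ge\nu/8$, the claim follows. ∎

*Proof of Theorem 4.2.* If 1 holds, a subsequential limit of the covariance matrices at the vertices gives $\Gamma$.

Assume 2, and write $\sigma=C(0)$. Fix a spectral probability measure $\rho$ of a Schoenberg covariance that has order $m$ and is not determinate. For finite $m$ we take a Matérn measure. For $m=\infty$ we take the density proportional to $\exp(-|\omega|^{1/2})$. In this proof, $K$ and $\alpha$ refer to $\rho$.

**The approximant.** Given $\varepsilon>0$, set
$$
b=\frac{\varepsilon}{K(0)}\le\varepsilon,\qquad\eta=\frac{b}{2\sigma+b},\qquad0<\delta<\min\Big(\frac b4,\frac{\sigma\eta}{\Delta}\Big).
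$$
Choose a symmetric measure $\mu_0\le\mu$ with mass $\sigma_0\ge\sigma-\delta$ and $\int e^{|\omega|}\,\mathrm d\mu_0<\infty$, and call its covariance $C_0$. In general, we obtain it by truncating $\mu$. For a Schoenberg covariance, we instead restrict $\varpi$ to a bounded interval.

For $\kappa\ge1$, let $\rho_\kappa$ be the image of $\rho$ under $\omega\mapsto\kappa\omega$, and put $\tilde\mu=\mu_0+\varepsilon\rho_\kappa$. Its covariance $\tilde C$ has order $m$ and satisfies $\sup|\tilde C-C|\le2\varepsilon$. It is a Schoenberg covariance if $C$ is. We show that $G$ carries $\tilde C$ for large $\kappa$, using the objects of Appendix A for $\tilde\mu$.

**The operators $B_l$ are almost of rank one.** Let $f,g\in\mathcal J$ be polynomials of unit norm. Then $f(0)$ is real, and $f_\kappa=f(\kappa\,\cdot)$ satisfies $\varepsilon\|f_\kappa\|_{L^2(\rho)}^2\le1$. The bound $K(z)\le c\,e^{|z|/2}$ and Cauchy's estimate give
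$$
f(0)^2\le K(0)\|f_\kappa\|^2_{L^2(\rho)}\le\frac1b,\qquad|f(\omega)-f(0)|\le\frac{c'}{\kappa\sqrt\varepsilon}\,|\omega|\,e^{|\omega|/4}.
$$
Thus $\|f-f(0)\|_{L^2(\mu_0)}=o(1)$ as $\kappa\to\infty$. Here and below, $o(1)$ is uniform in $f$ and $g$. It follows that
$$
1=\sigma_0f(0)^2+\varepsilon\|f_\kappa\|_{L^2(\rho)}^2+o(1)\ge(\sigma-\delta+b)f(0)^2+o(1).
$$
Let $\zeta\in\mathcal J$ represent the functional $f\mapsto f(0)$. Odd polynomials vanish at $0$, so $\zeta\in\mathcal J_+$. For large $\kappa$, the last display gives $\|\zeta\|^2\le(\sigma+b/2)^{-1}$, and hence $1-\sigma\|\zeta\|^2\ge\eta$.

In (4), the contribution of $\mu_0$ is $C_0(l)f(0)g(0)+o(1)$. That of $\varepsilon\rho_\kappa$ has modulus at most $\alpha(\kappa l)$, which tends to zero by Theorem 3.3. Since $|C-C_0|\le\delta$, we obtain for every edge and all large $\kappa$
$$
\|B_{l_e}-C(l_e)\,\zeta\zeta^*\|\le\frac\delta\sigma+o(1)<\frac\eta\Delta.\tag{8}
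$$

**The coupling.** The vector $\zeta_v=I_{v,e}\zeta$ does not depend on $e\in E_v$. Put
$$
S_0=I-\sigma\sum_{v\in V}\zeta_v\zeta_v^*+\sum_{u,v\in V}\Gamma_{uv}\,\zeta_u\zeta_v^* .
$$
Its diagonal blocks are identities. The last sum is positive semidefinite, so $S_0\succeq\eta I$. For $e=(u,v)$ we have $I_{u,e}^*S_0I_{v,e}=C(l_e)\zeta\zeta^*$. By (8), Lemmas A.2 and A.1 show that $G$ carries $\tilde C$. ∎

*Proof of Corollary 4.1.* If the points $p_v$ exist, then $\Gamma_{uv}=\psi(|p_u-p_v|^2)$ is positive semidefinite by Schoenberg's theorem.

Conversely, apply condition 2 of Theorem 4.2 to $e^{-\kappa^2t^2}$. It gives vectors $y_v\in\mathbb R^{|V|}$ with $|y_u-y_v|^2=2(1-e^{-\kappa^2l_e^2})$ on the edges. Fix $v_0\in V$. As $G$ is connected, the vectors $(y_v-y_{v_0})/(\sqrt2\,\kappa)$ remain bounded as $\kappa\to0$. Any subsequential limit provides the points $p_v$. ∎
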